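# A (2+ε)-Approximation for Requirement Cut with a Fixed Number of Groups

Claude

*Autonomous unpublished manuscript*

**Abstract**

An instance of *requirement cut* consists of an $n$-vertex undirected graph with edge costs and $g$ groups of vertices. Edges of least total cost must be deleted so that the $i$-th group is spread over at least $r_i$ components. A single group can be handled within a factor of 2. We ask how much of this guarantee survives when there are several groups, but their number is fixed.

We give a randomized algorithm whose expected cost is at most $2+\varepsilon$ times the optimum, and which runs in time $n^{O(g^7/\varepsilon^6)}$. The group sizes and the requirements are arbitrary. Under the Small Set Expansion Hypothesis, the constant 2 is best possible for every $g$. The standard metric relaxation cannot give such a bound: we show that its integrality gap is at least $g/2$, even on series-parallel graphs. We also give a deterministic $2(1+\ln g)$ approximation that runs in time $n^{O(g)}$.

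## 1 Introduction

Many graph partitioning problems prescribe how many pieces a set of terminals must fall into, and let the algorithm decide which terminals to separate. Nagarajan & Ravi [14] introduced a common framework for such problems. In **requirement cut**, we are given a graph $G=(V,E)$ with non-negative edge costs $c_e$, groups $X_1,\dots,X_g\subseteq V$, and integers $r_i\le |X_i|$. We seek a cheapest set of edges after whose deletion each $X_i$ meets at least $r_i$ components. We begin with what is known in four regimes.

**One group:** This is the Steiner $k$-cut problem, and the case $X_1=V$ is $k$-cut. Both have 2-approximations, due to Chekuri, Guha & Naor [5] and Saran & Vazirani [15] respectively. Manurangsi [13] showed that, under the Small Set Expansion Hypothesis (SSEH), it is NP-hard to approximate $k$-cut within any smaller constant.

**Many groups:** Nagarajan & Ravi [14] obtained the ratio $O(\log n\cdot\log(gR))$, where $R=\max_i r_i$, and observed that the problem contains set cover. Gupta, Nagarajan & Ravi [8] improved the ratio to $O(\log k\cdot\log g)$, where $k$ is the number of terminals. Better bounds are known for small groups [16] and for some sparse graphs [12].

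**Bounded requirements:** When every $r_i=2$ we get the Steiner multicut problem of Klein et al. [10]. If both $g$ and $R$ are fixed, one can guess which terminals witness the requirements and how they are partitioned. What remains is a multiway cut problem. See [2] for reductions of this kind, and [3] for recent multiway cut algorithms.

**Complete separation:** When every $r_i=|X_i|$ we get multi-multiway cut, which has an $O(\log g)$ approximation [1]. Here the pairs to be separated form a union of $g$ cliques, and so contain no induced matching of size $g+1$. A theorem of Chekuri & Madan [6] therefore gives a 2-approximation in time $n^{O(g)}$.

The set cover reduction needs an unbounded number of groups. This suggests the following question, which we have not seen raised: *for a fixed number of groups with arbitrary requirements, must the approximation ratio grow with the number of groups?* Treating the groups one at a time gives the ratio $2g$, and we know of no published bound that depends on $g$ alone and is sublinear. The last two regimes do not help directly, because in both of them the pairs to be separated are given or can be guessed.

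| Case (with $g$ fixed) | Requirements | Ratio |
|---|---|---|
| Steiner $k$-cut | $g=1$ | $2$ [5] |
| Multi-multiway cut | $r_i=\lvert X_i\rvert$ | $2$ [6] |
| Requirement cut | arbitrary | $2g$ (from [5]) |
| Requirement cut | arbitrary | $2+\varepsilon$ (this paper) |

### 1.1 Results and Outline

We show that the ratio need not grow. For every fixed $g$ and $\varepsilon>0$, requirement cut has a randomized polynomial time $(2+\varepsilon)$-approximation (Theorem 2). Since $k$-cut is a special case for every $g$, this determines the approximation threshold under SSEH. The relaxation used in [8, 14] has integrality gap at least $g/2$ (Theorem 1), so a different one is needed. Both results are in Section 2.

We work with a configuration LP, a type of relaxation that Schwartz & Sharoni [16] brought to this problem. We solve it using $n^{O(g)}$ labels, in the spirit of [6]. Our rounding starts from that of Kleinberg & Tardos [11], in the exponential clock form of [4]. That procedure meets the requirements only in expectation, and the number of parts can fluctuate by a constant factor.

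The main new step is to withhold clocks from the sets that cause these fluctuations, and to give each vertex a *deadline* instead. This keeps the marginals of the remaining sets and the factor 2, and it makes the number of parts concentrated. To use the concentration, we show that in some near-optimal solution each group has real choices at only one scale of connectivity.

Section 3 gives a greedy algorithm with ratio $2(1+\ln g)$ (Theorem 3). It is deterministic, and the exponent in its running time is linear in $g$. Throughout, running times omit a polynomial in the bit length of the costs.

## 2 LP based algorithm

We first show that the metric relaxation is too weak (Section 2.1). We then find a well-structured near-optimal solution (Section 2.2), write an LP for it (Section 2.3), and round this LP (Section 2.4).

We delete all edges of cost zero, and then discard any group that already meets $r_i$ components. We may assume that some group remains. A partition $\mathcal P$ of $V$ is *feasible* if each $X_i$ meets at least $r_i$ parts. Its cost is $c(\mathcal P)=\frac12\sum_{P\in\mathcal P}c(\partial P)$, where $\partial P$ is the set of edges leaving $P$. Requirement cut is equivalent to finding a cheapest feasible partition, and we write $OPT>0$ for its cost.

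Let $\lambda(u,v)$ be the cost of a minimum $u$-$v$ cut, with $\lambda(v,v)=\infty$. For $\theta>0$, the relation $\lambda(u,v)\ge\theta$ is an equivalence relation. It divides $X_i$ into *$\theta$-classes*, and we let $n_i(\theta)$ be their number. A set $S$ *splits* a class if it contains some but not all of it. In that case $c(\partial S)\ge\theta$.

The function $n_i$ is non-decreasing and left-continuous. It is below $r_i$ for small $\theta$, and equals $|X_i|$ for large $\theta$. Let $\kappa_i$ be the largest $\theta$ with $n_i(\theta)<r_i$. Considering $\theta$ just above $\kappa_i$, we see that $X_i$ contains $r_i$ vertices whose pairwise connectivities are at most $\kappa_i$.

### 2.1 A linear gap for the metric relaxation

The relaxation of [14] minimizes $\sum_e c_ed_e$ over metrics $d$ with values in $[0,1]$, such that every spanning tree on $X_i$ has length at least $r_i-1$.

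We use the diamond graphs, which are familiar from lower bounds for tree embeddings [9]. Let $H_0$ be a single edge, and obtain $H_i$ from $H_{i-1}$ by replacing every edge with two parallel paths of two edges. Take $G=H_g$ with unit costs. Let $X_i$ be the set of $2^{2i-1}$ vertices created in step $i$, and let $r_i=2^i$.

Give each edge length $2^{-g}$, and let $d$ be the shortest path metric truncated at 1. The vertices of $X_i$ are pairwise non-adjacent in $H_i$, so their distances are at least $2^{1-i}$. Any spanning tree on $X_i$ thus has length at least $(2^{2i-1}-1)2^{1-i}\ge r_i-1$. So $d$ is feasible, and its cost is $4^g2^{-g}=2^g$.

Next, $H_i$ is 2-edge-connected for $i\ge1$, and the ends of each of its edges are joined by $2^{g-i}$ edge-disjoint paths within the subgraph of $G$ that replaces the edge. Hence $\lambda(u,v)\ge2^{g-i+1}$ for $u,v\in X_i$. A feasible partition therefore has at least $2^i$ parts of boundary cost at least $2^{g-i+1}$.

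Sort the parts by decreasing boundary cost. For each $i$, those in positions $2^{i-1}+1,\dots,2^i$ have total boundary cost at least $2^g$. So the partition costs at least $g2^g/2$, which proves the following.

**Theorem 1** *For every $g$, the metric relaxation has integrality gap at least $g/2$ on series-parallel instances with $g$ groups.*

### 2.2 A structured near-optimal solution

Fix $0<\varepsilon\le\frac14$, and set
$$\gamma=\varepsilon/g,\qquad \eta=\gamma^4,\qquad \delta=\gamma^6,\qquad \Lambda_i=\min\{\kappa_i,\ \delta\cdot OPT\},\qquad \theta_i=\gamma\Lambda_i .$$
We will see that $\Lambda_i$ bounds the price of one missing part for group $i$. For the rest of Section 2, a *class* of $X_i$ means a $\theta_i$-class. A vertex set is *pure* if it meets at most one class of each group.

**Lemma 1** *There is a feasible partition $\mathcal P^*$ of cost at most $(1+4\varepsilon)OPT$ whose parts are all pure.*

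**Proof:** Let $\mathcal O$ be an optimal partition, and fix $i$. Call the $\Lambda_i$-classes of $X_i$ *blocks*. Each class is a union of blocks. Since $\Lambda_i\le\kappa_i$, the number $m$ of blocks is less than $r_i$.

Let $M$ be the number of parts of $\mathcal O$ with boundary cost at least $\Lambda_i$, so that $M\le 2\,OPT/\Lambda_i$. Call the other parts *cheap*. A cheap part splits no block. Say that a block is *private* if it equals $P\cap X_i$ for a cheap part $P$, and let $a$ be the number of private blocks. Any other cheap part that meets $X_i$ contains at least two blocks, none of them private. Therefore
$$m<r_i\le M+a+\frac{m-a}{2},$$
which gives $m-a<2M$.

Call a class *mixed* if some part of $\mathcal O$ meets both it and another class of $X_i$. A mixed class contains a block that is not private, so there are fewer than $2M$ mixed classes.

Any two classes are separated by a cut of cost less than $\theta_i$, and such a cut splits no class. Choose such cuts one at a time, always for two mixed classes that no earlier cut separates. Each cut strictly refines the resulting partition of the mixed classes. So at most $2M$ cuts separate them all, at total cost at most $2M\theta_i\le4\gamma\,OPT$.

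After refining $\mathcal O$ by these cuts, every part meets at most one class of $X_i$. Let $\mathcal P^*$ be the common refinement over all $g$ groups. ■

Call a part of $\mathcal P^*$ *big* if its boundary cost exceeds $\delta\cdot OPT$. Let $P_1,\dots,P_b$ be the big parts. As $c(\mathcal P^*)\le2\,OPT$, we have $b\le4/\delta$. Choose a set $A_j\subseteq P_j$ of at most $g$ *anchors* that meets every group met by $P_j$. Let $A=\bigcup_jA_j$, and let $b_i$ be the number of sets $A_j$ that meet $X_i$. A class is *anchored* if it meets $A$. By purity, each group has at most $b$ anchored classes.

**Lemma 2** *Let $\mathcal P$ be a partition in which no part meets two of the sets $A_j$. If $X_i$ meets fewer than $r_i$ parts, then some part contains two vertices $u,v\in X_i$ with $\lambda(u,v)\le\Lambda_i$.*

**Proof:** Suppose that $\Lambda_i=\kappa_i$. Take $r_i$ vertices of $X_i$ with pairwise connectivities at most $\kappa_i$. Two of them share a part of $\mathcal P$.

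Otherwise $\Lambda_i=\delta\cdot OPT$. Take one vertex of $X_i$ from each of $r_i$ parts of $\mathcal P^*$, using an anchor whenever the part is big. Two of these vertices share a part of $\mathcal P$, and they are not both anchors. So one of them lies in a part of $\mathcal P^*$ that is not big. The boundary of that part separates the two vertices and costs at most $\delta\cdot OPT$. ■

The algorithm guesses the sets $A_1,\dots,A_b$ and the division of each group into classes. As $\theta$ grows the $\theta$-classes only get finer, so each group has at most $n$ possible divisions. There are thus $n^{O(g/\delta)}$ guesses in all. The remaining steps are run for every guess whose LP is feasible, and the cheapest result is returned. These steps do not use the values of $OPT$ or $\Lambda_i$. From now on we analyze the correct guess.

### 2.3 A configuration LP

There is a variable $y_S$ for each non-empty pure set $S\subseteq V\setminus A$, indicating that $S$ is a part. There is also a variable $x_{vj}$, indicating that $v\in P_j$.

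$$
\begin{array}{lll}
\min & \displaystyle\sum_S y_S\,c(\partial S)+\sum_{uv\in E}c_{uv}\sum_{j=1}^b|x_{uj}-x_{vj}| & \\[2mm]
\text{s.t.} & \sum_{S\ni v}y_S+\sum_jx_{vj}=1\qquad \forall v\in V & (1)\\
& \sum_{S:\,S\cap X_i\ne\emptyset}\,y_S\ge r_i-b_i\qquad\forall i & (2)\\
& x_{vj}=1\qquad\forall j,\ \forall v\in A_j & (3)\\
& x_{vj}=0\qquad\forall j,\ \forall v\text{ in an unanchored class of some group} & (4)\\
& x,y\ge0 &
\end{array}
$$

The partition $\mathcal P^*$ gives a feasible solution. To check (4), note that if $v\in P_j\cap X_i$, then $A_j$ contains a vertex of $X_i$, which by purity is in the class of $v$. The objective counts each cut edge twice. So the optimal value satisfies
$$LP^*\le(2+8\varepsilon)OPT\le4\,OPT.\tag{5}$$

**Claim 1** *An optimal solution can be found in time $n^{O(g)}$.*

**Proof:** A *pattern* is a tuple $t=(t_1,\dots,t_g)$ with $t_i\in X_i\cup\{\bot\}$. For each pattern, introduce variables $z_t$ and $z_{tv}$ with $0\le z_{tv}\le z_t$. Require $z_{tv}=z_t$ if $v$ is an entry of $t$. Require $z_{tv}=0$ if $v\in A$, or if for some $i$ we have $v\in X_i$ and $t_i$ is not a vertex in the class of $v$.

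Now replace $\sum_{S\ni v}y_S$ by $\sum_tz_{tv}$, the left side of (2) by $\sum_{t:\,t_i\ne\bot}z_t$, and $\sum_Sy_Sc(\partial S)$ by $\sum_t\sum_{uv}c_{uv}|z_{tu}-z_{tv}|$. The new LP has size $n^{O(g)}$.

Given $y$, assign each $S$ to a pattern that lists a vertex of $S\cap X_i$ when there is one, and $\bot$ otherwise. Let $z_t$ be the total $y$-value assigned to $t$, and $z_{tv}$ the portion on sets containing $v$. This solution is feasible and costs no more.

Conversely, given $z$, take the level sets $\{v:z_{tv}>s\}$ for $s\in[0,z_t)$, weighted by Lebesgue measure. They are pure, avoid $A$, and meet $X_i$ exactly when $t_i\neq\bot$. Dropping empty sets gives a feasible $y$ of the same cost, with at most $n$ sets per pattern. ■

### 2.4 Rounding with deadlines

Let $(x,y)$ be an optimal solution. We consider only sets with $y_S>0$, and the *mass* of a family of sets is its total $y$-value.

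The rounding of [4, 11] gives each set an exponential clock of rate $y_S$, and assigns each vertex to the first set containing it whose clock rings. To see the difficulty, suppose that $V$ and all the singletons have value $\frac12$. The number of vertices assigned to singletons is then uniform on $\{0,\dots,n\}$. We begin by identifying the sets that can behave like $V$ does here.

Fix an ordering of $V$. If $S$ meets $X_i$, let $\rho_i(S)$ be the first vertex of $S\cap X_i$. Let $F_i$ consist of the first vertex of each unanchored class of $X_i$. Define weights
$$w_i(v)=\sum_{S:\,\rho_i(S)=v}y_S\qquad\text{for }v\in X_i\setminus F_i,$$
and $w_i(v)=0$ for all other $v$. Write $w_i(S)=\sum_{v\in S}w_i(v)$ and $W_i=w_i(V)$. A set $S$ is *heavy* if $w_i(S)>\eta W_i$ for some $i$, and *light* otherwise.

**Claim 2** *The heavy sets have mass at most $g/\eta$. Also, $\Lambda_iW_i\le8\,OPT/\gamma$ for every $i$.*

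**Proof:** By (1),
$$\sum_Sy_S\,w_i(S)\le W_i .\tag{6}$$
So the sets with $w_i(S)>\eta W_i$ have mass at most $1/\eta$, which gives the first statement.

If $\rho_i(S)$ is not the first vertex of its class, then $S$ splits that class and $c(\partial S)\ge\theta_i$. By (5), such sets have mass at most $4\,OPT/\theta_i$. The rest of $W_i$ lies on the first vertices of the anchored classes. There are at most $4/\delta$ of these, and each has weight at most 1. Hence $\Lambda_iW_i\le4\,OPT/\gamma+4\,OPT$. ■

Let $p_v$ be the mass of the light sets containing $v$. Define
$$\tau(p)=\frac1p\ln\frac1{1-p},\qquad\tau(0)=1,\qquad\tau(1)=\infty .$$
This function is increasing on $[0,1]$ and satisfies $e^{-p\tau(p)}=1-p$. The rounding has three steps.

1. Each light set $S$ draws an independent exponential time $T_S$ of rate $y_S$. Each vertex $v$ considers the light set containing it whose time is smallest. It *joins* that set if the time is at most its deadline $\tau(p_v)$. A vertex that joins no set is *left over*.
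2. Draw $\alpha$ uniformly from $(0,1)$. Each left-over vertex $v$ receives as its label the least $j$ with $x_{vj}>\alpha$, or 0 if there is none. Form a partition $\mathcal P$, with one part for each set that was joined and one for each label that was used.
3. While some $X_i$ meets fewer than $r_i$ parts, choose distinct $u,v\in X_i$ in a common part with $\lambda(u,v)$ minimum. Refine the partition by a minimum $u$-$v$ cut of $G$.

The output is always feasible. The deadline is chosen so that, for every light $S\ni v$,
$$\Pr[v\text{ joins }S]=\int_0^{\tau(p_v)}y_S\,e^{-p_vs}\,ds=y_S .\tag{7}$$

Let $D_i\ge0$ be the number of parts by which $X_i$ falls short of $r_i$ after step 2. By (1) and (3), every vertex of $A_j$ is left over and receives label $j$. So Lemma 2 applies throughout step 3. Each iteration for group $i$ costs at most $\Lambda_i$, and increases the number of parts that meet $X_i$. The output therefore costs at most
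$$c(\mathcal P)+\sum_{i=1}^g\Lambda_iD_i .\tag{8}$$

#### 2.4.1 Bounding the cost of the partition

**Lemma 3** $E[c(\mathcal P)]\le LP^*$.

**Proof:** Fix an edge $uv$, and let $p=p_u$ and $q=p_v$ with $p\le q$. Let $d$ be the mass of the light sets that contain exactly one of $u,v$. Let $\beta$ be the mass of the heavy sets that do so, plus $\sum_j|x_{uj}-x_{vj}|$. The edge contributes $c_{uv}(d+\beta)$ to $LP^*$, and (1) gives $q-p\le\beta$.

If each of $u,v$ joins a set containing the other, then they join the same set. If $u$ joins a set containing $v$, then $v$ is not left over, since $\tau(p)\le\tau(q)$. So the edge can be cut in only three ways.

- One endpoint joins a set that does not contain the other. By (7), this has probability at most $d$.
- Vertex $v$ joins a set containing $u$, and $u$ is left over. Then $p<1$, and the smallest time at $v$ lies in $(\tau(p),\tau(q)]$. Since $\tau(p)\ge1$, we have $e^{-q\tau(p)}=(1-p)e^{-(q-p)\tau(p)}\le\frac{1-p}{1+q-p}$. So the probability is at most
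$$\frac{1-p}{1+q-p}-(1-q)=\frac{q(q-p)}{1+q-p}\le q\beta .$$
- Both endpoints are left over, and their labels differ. Vertex $v$ is left over with probability $1-q$. Independently, $\alpha$ lies between $x_{uj}$ and $x_{vj}$ for some $j$ with probability at most $\beta$. So this case has probability at most $(1-q)\beta$.

The three bounds sum to $d+\beta$. ■

#### 2.4.2 Bounding the shortfall

For vertices $u,v$, let $a_{uv}$ be the mass of the light sets containing both. The next claim shows that only these sets create positive correlation.

**Claim 3** *If $S\ni u$ and $S'\ni v$ are distinct light sets, then*
$$\Pr[u\text{ joins }S\text{ and }v\text{ joins }S']\le y_S\,y_{S'}\,(1+32a_{uv}).$$

**Proof:** Suppose $T_S=s\le\tau(p_u)$ and $T_{S'}=t\le\tau(p_v)$. For a light set $Q$, put $m_Q=\max\{s\cdot\mathbf 1_{u\in Q},\ t\cdot\mathbf 1_{v\in Q}\}$. The event requires $T_Q\ge m_Q$ for every light $Q$. In particular, it requires $m_S=s$ and $m_{S'}=t$. So its density at $(s,t)$ is at most
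$$y_Sy_{S'}\exp\Big(-\sum_Qy_Qm_Q\Big)=y_Sy_{S'}\,e^{-p_us-p_vt}\,e^{h},\qquad h=a_{uv}\min\{s,t\}.$$

We have $e^h\le1+he^h$, as well as $h\le a_{uv}s$ and $h\le(p_us+p_vt)/2$. Integrating and using (7), the probability is at most
$$y_Sy_{S'}\left(1+a_{uv}\int_0^{\tau(p_u)}se^{-p_us/2}\,ds\int_0^{\tau(p_v)}e^{-p_vt/2}\,dt\right).$$
The second integral equals $2(1-\sqrt{1-p_v})/p_v\le2$. If $p_u\ge\frac12$, the first is at most $4/p_u^2\le16$. Otherwise $\tau(p_u)<2$, and it is at most 2. ■

**Lemma 4** *For every $i$, $\ \Lambda_i\,E[D_i]\le50\gamma\,OPT$.*

**Proof:** For $v\in X_i$, let $I_v$ indicate that $v$ joins a set $S$ with $\rho_i(S)=v$. The vertices with $I_v=1$ lie in distinct parts, and the anchors give $b_i$ further parts. So $X_i$ meets at least $b_i+\sum_vI_v$ parts of $\mathcal P$.

By (7), $E[\sum_vI_v]$ is the mass of the light sets that meet $X_i$. By (2) and Claim 2, this is at least $r_i-b_i-g/\eta$. Writing $Y=\sum_{v\in X_i\setminus F_i}I_v$, we obtain
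$$D_i\le\frac g\eta+\sum_{v\in F_i}(1-I_v)+\big|Y-E[Y]\big| .\tag{9}$$

Consider $v\in F_i$. Every pure set $S\ni v$ has $\rho_i(S)=v$, so $E[I_v]=p_v$. By (1) and (4), $1-p_v$ is the mass of the heavy sets containing $v$. A pure set contains at most one vertex of $F_i$. So the middle term of (9) has expectation at most $g/\eta$.

For $v\in X_i\setminus F_i$ we have $E[I_v]\le w_i(v)$. If $u\ne v$, then the sets with $\rho_i(S)=u$ are different from those with $\rho_i(S)=v$. Summing Claim 3 over such pairs of sets gives $\mathrm{Cov}(I_u,I_v)\le32\,a_{uv}w_i(u)w_i(v)$ for distinct $u,v\in X_i\setminus F_i$. Using lightness and (6),
$$\mathrm{Var}(Y)\le W_i+32\sum_{S\text{ light}}y_S\,w_i(S)^2\le W_i+32\,\eta W_i^2 .$$

It follows that $E[D_i]\le2g/\eta+\sqrt{W_i}+6\sqrt\eta\,W_i$. Now $\Lambda_i\le\delta\cdot OPT$, and $\Lambda_iW_i\le8\,OPT/\gamma$ by Claim 2. Hence
$$\frac{\Lambda_iE[D_i]}{OPT}\le\frac{2g\delta}{\eta}+\sqrt{\frac{8\delta}{\gamma}}+\frac{48\sqrt\eta}{\gamma}=2\varepsilon\gamma+\sqrt8\,\gamma^{5/2}+48\gamma\le50\gamma .\qquad ■$$

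By (5), (8) and Lemmas 3 and 4, the expected cost for the correct guess is at most $(2+58\varepsilon)OPT$. There are $n^{O(g/\delta)}=n^{O(g^7/\varepsilon^6)}$ guesses, and each takes time $n^{O(g)}$. The random numbers and deadlines need only polynomially many bits, since truncating them changes the outcome with exponentially small probability. Rescaling $\varepsilon$ gives our main result.

**Theorem 2** *For every $0<\varepsilon\le1$, there is a randomized algorithm for requirement cut that runs in time $n^{O(g^7/\varepsilon^6)}$, always returns a feasible solution, and has expected cost at most $(2+\varepsilon)OPT$.*

**Remark: The dependence on $g$.** The running time is quasi-polynomial when $g$ is polylogarithmic in $n$. Under the randomized Exponential Time Hypothesis, some power of $g$ in the exponent is unavoidable. Set cover is NP-hard to approximate within any constant [7], and it reduces to requirement cut on a star [14]. A 3SAT formula of size $N$ thus yields an instance with $n,g\le N^C$ for a constant $C$. A 3-approximation in time $n^{O(g^{1/(2C)})}$ would then decide 3SAT in time $2^{o(N)}$.

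## 3 Greedy algorithm

The greedy algorithm of [14] measures progress by the number of missing components, and this puts a factor $\log(gR)$ into its ratio. We remove $R$ by weighting each missing component with a connectivity value. The weights are those behind the Gomory–Hu tree bounds for one group [5, 15].

The algorithm deletes one cut in each phase. In this section, $\partial$, $\lambda$, $n_i$ and $\kappa_i$ refer to the current graph, and $\kappa_i=0$ once group $i$ is satisfied. Define
$$\Phi_i=\int_0^{\kappa_i}\big(r_i-n_i(\theta)\big)\,d\theta,\qquad\Gamma_i(S)=\max_{u\in X_i\cap S,\ v\in X_i\setminus S}\min\{\lambda(u,v),\kappa_i\},$$
where an empty maximum is 0. Let $\Phi=\sum_i\Phi_i$ and $\Gamma=\sum_i\Gamma_i$. All groups are satisfied exactly when $\Phi=0$. For $0<\theta\le\kappa_i$, the set $S$ splits a $\theta$-class of $X_i$ if and only if $\theta\le\Gamma_i(S)$.

**Lemma 5** *Deleting $\partial S$ lowers $\Phi$ by at least $\Gamma(S)$. Moreover $\Phi\le2g\cdot OPT$, and if $\Phi>0$ then some $S$ with $\Gamma(S)>0$ satisfies*
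$$\frac{c(\partial S)}{\Gamma(S)}\le\min\Big\{1,\ \frac{2\,OPT}{\Phi}\Big\}.$$

**Proof:** Deleting edges can only refine the $\theta$-classes. Deleting $\partial S$ raises $n_i(\theta)$ by at least one for all $0<\theta\le\Gamma_i(S)$. This proves the first statement.

Let $\mathcal O$ be an optimal partition, and let $0<\theta\le\kappa_i$. At least $r_i$ parts meet $X_i$, and at most $n_i(\theta)$ of them split no $\theta$-class. Integrating over $\theta$,
$$\Phi_i\le\sum_{P\in\mathcal O}\Gamma_i(P)\le\sum_{P\in\mathcal O}c(\partial P)\le2\,OPT .$$
Thus $\Phi\le2g\cdot OPT$. Also $\sum_P\Gamma(P)\ge\Phi$, so some part has ratio at most $2\,OPT/\Phi$.

Finally, take an unsatisfied group $X_i$, and a pair of distinct vertices in it with the least positive connectivity $\theta$. Then $n_i(\theta)$ is the number of components that meet $X_i$, so $\theta\le\kappa_i$. A minimum cut for this pair has ratio at most 1. ■

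Each phase deletes a cut $\partial S$ minimizing $c(\partial S)/\Gamma(S)$ among sets with $\Gamma(S)>0$. To find one, try every way of choosing, for each group, either an ordered pair $(u_i,v_i)$ or nothing. For each choice, compute a minimum cut with all the $u_i$ inside and all the $v_i$ outside, if there is such a cut. When the pairs attain the values $\Gamma_i(S)$ for a best set $S$, the cut we find is at least as good as $S$. A phase therefore takes time $n^{O(g)}$. Each phase creates a new component, so there are at most $n$ phases.

By Lemma 5, a phase that lowers the potential from $\Phi$ to $\Phi'$ costs at most $\int_{\Phi'}^{\Phi}\min\{1,2\,OPT/s\}\,ds$. The total cost is at most
$$\int_0^{2g\cdot OPT}\min\{1,\,2\,OPT/s\}\,ds=2(1+\ln g)\,OPT .$$

**Theorem 3** *Requirement cut has a deterministic $2(1+\ln g)$ approximation algorithm that runs in time $n^{O(g)}$.*

## 4 Conclusions

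Under SSEH, requirement cut with any fixed number of groups has the same approximation threshold as $k$-cut. We do not know whether the ratio 2 itself can be reached, even for two groups. Nor do we know whether the ratio $2+\varepsilon$ is possible in time $f(g,\varepsilon)\cdot n^{O(1)}$. Our exponent depends on $g$ in two places, the guessing in Section 2.2 and the patterns in Claim 1, and both would have to be replaced.
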